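\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{A}

\newcommand{\X}{\mathsf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\BK}{\mathrm{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{On the gain from look-ahead in particle approximations of the smoothing distribution under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the transition density of a state space model takes its values in an interval $[\sigma_-,\kappa\sigma_-]$, forward filtering backward smoothing approximates the marginal smoothing distributions uniformly in time. We determine how far its variance can be lowered by a forward filter that reads $\ell$ observations ahead. Variances are taken in the worst case over models, observation records and test functions of unit oscillation. Among all properly weighted particle schemes with conditionally i.i.d.\ draws and bounded weights, the smallest asymptotic variance is of order $\kappa D^{1/2}$, where $D=1+\kappa/(\ell+1)$. This order is attained, with a non-asymptotic deviation inequality, by drawing each particle with a random lag. The usual fixed-lag look-ahead is not optimal. Its worst-case variance has exact order $\kappa\min(\kappa^{1/2},D^{3/4})$, so it gains at most a constant factor as long as $\ell\le\kappa^{1/3}$.
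\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\ge0}$ be a Markov chain on a Polish space $\X$, with initial law $\chi$ and transition kernel $Q$. The chain is seen only through conditionally independent \emph{observations} $Y_t$, with \emph{likelihood} $x\mapsto g(x,y)$. The model is known, and the record $y_{0:T}$ is a fixed sequence that need not be typical of it. Our concern is the \emph{marginal smoothing distribution} $\phi_{s|T}$, the law of $X_s$ given $y_{0:T}$, for $s\le T$.

This distribution is commonly approximated by running a particle filter and revisiting its particles backwards in time. The backward pass either reweights them, in the forward filtering backward smoothing (FFBSm) algorithm \citep{DGA00}, or samples paths through them, in the backward simulation (FFBSi) algorithm \citep{GDW04}. \citet{DGMO09} analysed both algorithms on top of a general \emph{auxiliary particle filter} \citep{PS99}. Under the strong mixing condition $\sigma_-\le q\le\kappa\sigma_-$ on the density of $Q$, and with uniform bounds on likelihoods and weights, they proved a deviation inequality and a variance bound that involve neither $s$ nor $T$; see also \citet[Theorems 11 and 12]{DGMO11} and \citet{DDS10}. The variance bound of the 2009 paper is at least of order $\kappa^4$. For the filter, time-uniform bounds go back to \citet{DG01}. The one in \citet[Theorem 7.4.4]{DM04}, in the form given by \citet[Lemma 2.3]{KLSV23}, yields a mean square error of order $\kappa^6/N$ with $N$ particles.

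The auxiliary particle filter leaves the adjustment weights and proposal kernels to the user, and the best choices involve future observations \citep{DMO09}. Adapting to the current observation alone can even increase the variance \citep{JD08}. This has led to block sampling \citep{DBS06}, to the look-ahead strategies surveyed by \citet{LCL13}, and to twisted filters \citep{WL14,GJL17}. The reference method is the \emph{fixed-lag} scheme, whose particles at time $t$ target the law of $X_t$ given $y_{0:t+\ell}$. \citet{WL14} show that a fixed-lag twist drives the variance growth rate of the likelihood estimator to zero as $\ell\to\infty$. In the other direction, \citet{Gol26} prove that particle samplers without look-ahead may need a population that grows with the horizon. We are not aware of an earlier result that says how much a given amount of look-ahead can reduce the time-uniform error, or whether the fixed lag is the right way to use it.

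We answer both questions up to absolute constants, under strong mixing and for positive bounded likelihoods. Put
\begin{equation}\label{eq:V}
n=\ell+1,\qquad D=1+\kappa/n,\qquad V=\kappa D^{1/2},
\end{equation}
and consider test functions of oscillation at most one.
\begin{itemize}
\item A scheme that draws each particle with a \emph{random} lag in $\{0,\dots,\ell\}$ has error larger than $\epsilon$ with probability at most $B\exp(-CN\epsilon^2/V)$, where $B$ and $C$ are absolute constants (Theorem~\ref{thm:upper}).
\item There is a finite model on which every properly weighted scheme with conditionally i.i.d.\ draws, bounded weights and look-ahead $\ell$ has asymptotic variance at least of order $V$ for some record (Theorem~\ref{thm:lower}). This covers all choices of adjustment weights and proposals, adaptive or not.
\item The worst-case asymptotic variance of the fixed-lag scheme is of order $\kappa\min(\kappa^{1/2},D^{3/4})$ (Theorem~\ref{thm:fixed}).
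\end{itemize}
The optimal variance thus decreases like $\ell^{-1/2}$ until $\ell$ reaches $\kappa$, and stays of order $\kappa$ afterwards. The fixed lag misses this rate whenever $1\ll\ell\ll\kappa$. For $\ell=\kappa^{1/3}$ it gives $\kappa^{3/2}$, as if there were no look-ahead, while the random lag gives $\kappa^{4/3}$. The reason is that a record can make one given lag very misleading, but cannot do so for most lags at once (Proposition~\ref{prop:lags}).

These results count particles and not operations: the look-ahead integrals are taken as available, as they are in a finite model. The lower bounds use records chosen for the purpose, and they do not cover stratified or quasi-Monte Carlo sampling.

Section~\ref{sec:algo} defines the schemes, and Section~\ref{sec:upper} proves the deviation inequality for the random lag. The lower bound is the subject of Section~\ref{sec:lower}, and the fixed lag is treated in Section~\ref{sec:fixed}. Two elementary lemmas are collected in the appendix.

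\paragraph{Notations and Definitions}
We write $\mu(f)=\int f\,\rmd\mu$ and $\osc(f)=\sup f-\inf f$, and $f\mu$ is the measure with density $f$ with respect to $\mu$. Test functions are bounded and measurable. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. All $\sigma$-fields are completed, so that suprema over $\X$ of jointly Borel random functions are random variables.

Set $g_t=g(\cdot,y_t)$ for $t\le T$ and $g_t\equiv1$ for $t>T$. The filters are the probability measures $\phi_0\propto g_0\chi$ and $\phi_{t+1}\propto g_{t+1}(\phi_tQ)$. For a probability measure $\mu$, let
\[
L_{t,u}(x)=\PE\Big[\prod_{t<v\le u}g_v(X_v)\,\Big|\,X_t=x\Big],\qquad
\Psi_{t,u}(\mu)=\frac{L_{t,u}\,\mu}{\mu(L_{t,u})},
\]
an empty product being one. Then $\phi_{t|u}=\Psi_{t,u}(\phi_t)$, and we abbreviate $\pi_t=\phi_{t|T}$.

\section{Algorithms}\label{sec:algo}

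The following assumptions are in force throughout, with a given $\kappa\ge1$.

\begin{assum}\label{A1}
Each $g_t$ is positive and bounded.
\end{assum}

\begin{assum}\label{A2}
The kernel $Q$ has a density $q$ with respect to a measure $\nu$, and $\sigma_-\le q\le\kappa\sigma_-$ for some $\sigma_->0$.
\end{assum}

The measure $\nu$ is then finite, and $K=q/\sigma_-$ takes its values in $[1,\kappa]$. Let $b_{t+1}$ be the probability measure proportional to $g_{t+1}L_{t+1,T}\,\nu$. The function $\beta_t(x)=b_{t+1}(K(x,\cdot))$ lies in $[1,\kappa]$ and is proportional to $L_{t,T}$. The forward and backward kernels are
\[
P_tf(x)=\frac{b_{t+1}(K(x,\cdot)f)}{\beta_t(x)},\qquad
\BK_\mu f(x')=\frac{\mu(K(\cdot,x')f)}{\mu(K(\cdot,x'))}.
\]
If $\mu$ and $\mu'\propto g_{t+1}(\mu Q)$ are probability measures, then the probability measure
\begin{equation}\label{eq:bond}
\mu(\beta_t)^{-1}\,\mu(\rmd x)\,K(x,x')\,b_{t+1}(\rmd x')
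\end{equation}
has marginals $\Psi_{t,T}(\mu)$ and $\Psi_{t+1,T}(\mu')$, and conditional kernels $P_t$ and $\BK_\mu$. Given $s$ and a test function $h$, the posterior expectation $H_t$ of $h(X_s)$ given $X_t$ is therefore obtained from
\begin{equation}\label{eq:H}
H_s=h,\qquad H_t=P_tH_{t+1}\quad(t<s),\qquad H_{t+1}=\BK_{\phi_t}H_t\quad(t\ge s).
\end{equation}

\subsection{Particle schemes with look-ahead}

At time $t$, a particle scheme produces positions and weights $(\xi_t^i,\omega_t^i)$, $1\le i\le N$. Let $\F_t$ be generated by these variables up to time $t$, with $\F_{-1}$ trivial. Define the probability measures
\[
\hat\phi_t\propto\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i},\qquad
\tau_0=\phi_0,\qquad \tau_{t+1}\propto g_{t+1}(\hat\phi_tQ).
\]
We speak of a \emph{scheme with look-ahead $\ell$} when the following conditions hold for $0\le t\le T$.
\begin{enumerate}
\item[(S1)] Given $\F_{t-1}$, the pairs $(\xi_t^i,\omega_t^i)$ are i.i.d., the weights are positive, and $\PE[\omega_t^1f(\xi_t^1)\mid\F_{t-1}]=\tau_t(f)$ for every test function $f$.
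\item[(S2)] For a given model and record, the weights are bounded uniformly in $N$.
\item[(S3)] The conditional law in (S1) is computed from the earlier positions and weights and from $y_{0:(t+\ell)\wedge T}$. It may also depend on the model and on $N$, $s$, $T$ and $h$.
\end{enumerate}
The auxiliary particle filter selects an ancestor $x=\xi_{t-1}^j$ with probability proportional to $\omega_{t-1}^j\vartheta_t(x)$, moves it to $x'$ with a proposal density $p_t(x,\cdot)$, and gives it the weight $q(x,x')g_t(x')/\{\vartheta_t(x)p_t(x,x')\}$. When $\vartheta_t$ and these weights are bounded, (S1) and (S2) hold after the weights are multiplied by a common $\F_{t-1}$-measurable factor, which does not alter $\hat\phi_t$.

The FFBSm estimator is
\[
\hat\phi_{s|T}(h)=\hat\phi_T\big(\BK_{\hat\phi_{T-1}}\cdots\BK_{\hat\phi_s}h\big).
\]
The FFBSi estimator $\tilde\phi_{s|T}(h)$ averages $h$ over $N$ conditionally independent draws from $\hat\phi_{s|T}$. We call
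\[
\Gamma_{s|T}[h]=\limsup_{N\to\infty}N\,\PE\big[\{\hat\phi_{s|T}(h)-\phi_{s|T}(h)\}^2\big]
\]
the \emph{asymptotic variance}. Since $\hat\phi_{s|T}(h)$ is the conditional mean of $\tilde\phi_{s|T}(h)$, lower bounds on $\Gamma_{s|T}[h]$ apply to FFBSi as well.

\subsection{The fixed-lag and random-lag schemes}

Let $(\lambda_0,\dots,\lambda_\ell)$ be a probability vector. Each particle picks a lag $j$ with probability $\lambda_j$ and is drawn from $\Psi_{t,t+j}(\tau_t)$. It is then weighted against the whole mixture:
\begin{equation}\label{eq:scheme}
\xi_t^i\sim\psi_t\tau_t,\qquad \omega_t^i=\frac1{\psi_t(\xi_t^i)},\qquad
\psi_t=\sum_{j=0}^\ell\lambda_j\frac{L_{t,t+j}}{\tau_t(L_{t,t+j})}.
\end{equation}
This is the auxiliary particle filter with initial proposal proportional to $\psi_0\phi_0$ and
\begin{equation}\label{eq:apf}
\vartheta_t=Q(g_t\psi_t),\qquad p_t(x,x')=q(x,x')g_t(x')\psi_t(x')/\vartheta_t(x).
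\end{equation}
Conditions (S1)--(S3) hold, because $1/\kappa\le\psi_t\le\kappa$. The \emph{fixed-lag scheme} has $\lambda_\ell=1$. The \emph{random-lag scheme} has
\[
\lambda_j=\frac12\one\{j=0\}+\frac1{2n},\qquad 0\le j\le\ell,
\]
which is a defensive mixture in the sense of \citet{Hes95}. For $\ell=0$, both reduce to the fully adapted filter.

Suppose that \eqref{eq:apf} is used with deterministic functions $\psi_t$, bounded away from zero and infinity and scaled so that $\phi_t(\psi_t)=1$. The fixed-lag scheme is of this kind, since the scale of $\psi_t$ is immaterial. By \citet[Theorems 5 and 8]{DGMO11}, for fixed $T$ the error multiplied by $\sqrt N$ has sub-Gaussian tails uniformly in $N$ and is asymptotically centred normal. Hence $\Gamma_{s|T}[h]$ is the variance in their central limit theorem, which for the choice \eqref{eq:apf} reads
\begin{equation}\label{eq:clt}
\Gamma_{s|T}[h]=\sum_{t=0}^T\pi_t\Big(\frac{\rmd\pi_t}{\rmd(\psi_t\phi_t)}\,\{H_t-\pi_t(H_t)\}^2\Big).
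\end{equation}

\section{Time-uniform deviation inequality}\label{sec:upper}

Two estimates are needed. The first shows that the posteriors with lags $0,\dots,\ell$ cannot all underweight a point that later observations favour. Each of the $n$ terms below is trivially at most $\kappa$; the point is that their sum is of the same order when $n\le\kappa$.

\begin{prop}\label{prop:lags}
Assume A\ref{A1}--\ref{A2}. For every probability measure $\mu$ and every $t\ge0$,
\[
\sum_{u=t}^{t+\ell}\frac{\rmd\Psi_{t,T}(\mu)}{\rmd\Psi_{t,u}(\mu)}\le4(\kappa+n)\qquad\mu\text{-a.e.}
\]
Consequently, $\Psi_{t,T}(\mu)\le4D\,n^{-1}\sum_{u=t}^{t+\ell}\Psi_{t,u}(\mu)$.
\end{prop}

\begin{proof}
Let $\mu_t=\mu$, $\mu_{u+1}\propto g_{u+1}(\mu_uQ)$ and $\bar\mu_u=\Psi_{u,T}(\mu_u)$. By \eqref{eq:bond}, $\bar\mu_{u+1}\BK_{\mu_u}=\bar\mu_u$. Fix a set $S$ with $\mu(S)>0$, and put
\[
F_t=\one_S/\bar\mu_t(S),\qquad F_{u+1}=\BK_{\mu_u}F_u,\qquad
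m_u=\mu_u(F_u)=\frac{\Psi_{t,u}(\mu)(S)}{\Psi_{t,T}(\mu)(S)}.
\]
Then $\bar\mu_u(F_u)=1$ for every $u\ge t$. Fix $x'$, and write $F=F_{u+1}(x')>0$ and $\alpha=\mu_u(K(\cdot,x'))$. The bound $K\le\kappa$ gives $1/\alpha\ge F/(\kappa m_u)$. The bound $K\ge1$ and the triangle inequality in $L^2(\mu_u)$ give
\[
2\sqrt F\,\big\{\sqrt F-\BK_{\mu_u}\sqrt{F_u}(x')\big\}
=\BK_{\mu_u}\big[(\sqrt{F_u}-\sqrt F)^2\big](x')
\ge\frac{(\sqrt{m_u}-\sqrt F)^2}{\alpha}.
\]
Combining the two,
\[
\sqrt{F_{u+1}}-\BK_{\mu_u}\sqrt{F_u}\ \ge\ \frac{F_{u+1}^{3/2}-2\sqrt{m_u}\,F_{u+1}}{2\kappa m_u}.
\]
We integrate with respect to $\bar\mu_{u+1}$. Since $\bar\mu_{u+1}(F_{u+1}^{3/2})\ge1$ by Jensen's inequality, and $2/\sqrt m\le2+1/(2m)$,
\[
\bar\mu_{u+1}(\sqrt{F_{u+1}})-\bar\mu_u(\sqrt{F_u})\ \ge\ \frac{1-2\sqrt{m_u}}{2\kappa m_u}\ \ge\ \frac1{4\kappa m_u}-\frac1\kappa .
\]
The numbers $\bar\mu_u(\sqrt{F_u})$ lie in $[0,1]$, so summation yields $\sum_{u=t}^{t+\ell}1/m_u\le4(\kappa+n)$.

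Now $1/m_u$ is an average over $S$ of the $u$th density in the statement. These densities are bounded, so $\X$ can be cut into finitely many sets on which they all oscillate by at most $\epsilon$. Taking for $S$ each piece of positive measure and letting $\epsilon\to0$ proves the first claim. The second follows from the inequality between harmonic and arithmetic means.
\end{proof}

The second estimate ties the speed of forgetting to the normalising constant in \eqref{eq:bond}. For a test function $f$, define
\[
\Lambda[f]=\frac{(f-\inf f)^2}{\osc(f)}+2\osc(f),
\]
with $\Lambda[f]=0$ if $f$ is constant. Note that $0\le\Lambda[f]\le3\osc(f)$ and $\osc(\Lambda[f])\le\osc(f)$.

\begin{prop}\label{prop:forget}
Let $(Z,Z')$ have law $R\,\mu(\rmd x)k(x,x')b(\rmd x')$, where $\mu$ and $b$ are probability measures, $1\le k\le\bar k$, and $R$ is the normalising constant. For a test function $f$, let $f_1(x)=b(k(x,\cdot)f)/b(k(x,\cdot))$. Then
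\[
\PE\,\Lambda[f](Z')-\PE\,\Lambda[f_1](Z)\ \ge\ \frac14\osc(f)\sqrt{R/\bar k}.
\]
The same holds with the roles of the two coordinates exchanged.
\end{prop}

\begin{proof}
We may assume that $\osc(f)=1$ and $b(f)=0$. Let $o=\osc(f_1)\le1$ and $d=\PE\{f(Z')-f_1(Z)\}^2$. As $R\le1$, the case $o=0$ is clear. Otherwise, since $\inf f\le\inf f_1$, the left-hand side is at least
\[
d+(1-1/o)\,\PE\{f_1(Z)-\inf f_1\}^2+2(1-o)\ \ge\ d+(1-o).
\]
It remains to show that $d+(1-o)\ge\frac14(R/\bar k)^{1/2}$. This is clear if $o<1/2$, so let $o\ge1/2$. The inequality is unaffected by a change of sign of $f$, so we may assume that $\sup f_1\ge1/4$.

Put $v=b(f^2)$ and $\beta(x)=b(k(x,\cdot))$. From $k\ge1$ we get $d\ge Rv$ and
\[
\sup f-f_1(x)\ge\frac{b(\sup f-f)}{\beta(x)}\ge\frac{f_1(x)}{\beta(x)}.
\]
From $k\le\bar k$ and Jensen's inequality we get $f_1(x)^2\le\bar kv/\beta(x)$. Hence $\bar kv\{\sup f-f_1(x)\}\ge f_1(x)^3$ whenever $f_1(x)\ge0$. Letting $f_1(x)$ approach $\sup f_1$ and using $\sup f-\sup f_1\le1-o$, we obtain $\bar kv(1-o)\ge1/64$. Therefore
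\[
d+(1-o)\ge2\sqrt{Rv(1-o)}\ge\tfrac14\sqrt{R/\bar k}.\qedhere
\]
\end{proof}

We record what this gives for the exact model. Let $\osc(h)\le1$, and set $r_t=1/\phi_t(\beta_t)\in[1/\kappa,1]$ and $\Phi_t=\pi_t(\Lambda[H_t])\in[0,3]$. Apply Proposition~\ref{prop:forget} to \eqref{eq:bond} with $\mu=\phi_t$. The sequence $\Phi_t$, like $\osc(H_t)$, is nondecreasing up to time $s$ and nonincreasing afterwards, and
\begin{equation}\label{eq:clock}
|\Phi_{t+1}-\Phi_t|\ge\frac14\osc(H_t)\sqrt{r_t/\kappa},\qquad\text{so that}\qquad
\sum_{t\ge0}\osc(H_t)\sqrt{r_t/\kappa}\le24.
\end{equation}
Since $\rmd\pi_t/\rmd\phi_t\le\kappa r_t$, importance weights can be large only at times of fast forgetting. The main step of the next proof is to show that \eqref{eq:clock} survives the sampling noise.

\begin{thm}\label{thm:upper}
There are absolute constants $B,C>0$ with the following property. Assume A\ref{A1}--\ref{A2} and use the random-lag scheme. For all $\ell\ge0$, $N\ge1$, $s\le T$, $\epsilon>0$ and all $h$ with $\osc(h)\le1$,
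\[
\PP\big[|\hat\phi_{s|T}(h)-\phi_{s|T}(h)|\ge\epsilon\big]\le B\,\rme^{-CN\epsilon^2/V},
\]
where $V$ is defined in \eqref{eq:V}. The same bound holds for $\tilde\phi_{s|T}(h)$.
\end{thm}

\begin{proof}
Since $V\ge1$, the statement on $\tilde\phi_{s|T}$ follows from the first one and Hoeffding's inequality applied conditionally on $\F_T$. The error is at most one, so we take $\epsilon\le1$. Put $M=N/V$.

\emph{Step 1: decomposition of the error.} We use the telescoping sum of \citet{DGMO09,DGMO11}. Define $\hat H_t$, $0\le t\le T+1$, by \eqref{eq:H} with $\hat\phi_t$ in place of $\phi_t$. The function $\hat H_t$ and its oscillation $o_t\le1$ are $\F_{t-1}$-measurable. Let $\check\pi_t=\Psi_{t,T}(\tau_t)$ and $\hat\pi_t=\Psi_{t,T}(\hat\phi_t)$. For $\mu=\hat\phi_t$, the law \eqref{eq:bond} has marginals $\hat\pi_t$ and $\check\pi_{t+1}$, so $\hat\pi_t(\hat H_t)=\check\pi_{t+1}(\hat H_{t+1})$. Moreover, $\check\pi_0(\hat H_0)=\phi_{s|T}(h)$ and $\hat\pi_T(\hat H_T)=\hat\phi_{s|T}(h)$. The error is therefore
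\[
E=\sum_{t=0}^T(\hat\pi_t-\check\pi_t)(\hat H_t).
\]

\emph{Step 2: the weights.} Let $w_t^i=\omega_t^i\beta_t(\xi_t^i)/\tau_t(\beta_t)$, which is the density of $\check\pi_t$ with respect to $\psi_t\tau_t$ at $\xi_t^i$. Then $\hat\pi_t\propto\sum_iw_t^i\delta_{\xi_t^i}$ and $\PE[w_t^1f(\xi_t^1)\mid\F_{t-1}]=\check\pi_t(f)$. The mass on lag zero gives $\omega_t^i\le2$, hence $w_t^i\le2\kappa/\tau_t(\beta_t)$. The uniform part of the mixture and Proposition~\ref{prop:lags}, with $\mu=\tau_t$, give $w_t^i\le8D$ almost surely. Taking the geometric mean,
\begin{equation}\label{eq:w}
w_t^i\le4V\gamma_t,\qquad\gamma_t=\{\kappa\,\tau_t(\beta_t)\}^{-1/2}\le1.
\end{equation}
Set $A=\sum_{t=0}^T\gamma_to_t$. Let $f_t$ be any $\F_{t-1}$-measurable functions with $\osc(f_t)\le o_t$, and let $\theta\ge0$. Applying Lemma~\ref{lem:snis} conditionally at each step, we find an absolute constant $C_1\ge1$ such that
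\begin{equation}\label{eq:super}
\PE\exp\Big\{\theta\sum_{t=0}^T(\hat\pi_t-\check\pi_t)(f_t)-\frac{C_1}{M}(\theta+\theta^2)A\Big\}\le1.
\end{equation}
We may assume that $M\ge64C_1$, since otherwise the theorem holds by enlarging $B$.

\emph{Step 3: a bound on $A$.} Write $\Lambda_t=\Lambda[\hat H_t]$ and $\hat\gamma_t=\{\kappa\,\hat\phi_t(\beta_t)\}^{-1/2}$. Proposition~\ref{prop:forget}, applied to \eqref{eq:bond} with $\mu=\hat\phi_t$, gives
\[
\tfrac14\hat\gamma_to_t\le
\begin{cases}
\check\pi_{t+1}(\Lambda_{t+1})-\hat\pi_t(\Lambda_t),&t<s,\\
\hat\pi_t(\Lambda_t)-\check\pi_{t+1}(\Lambda_{t+1}),&s\le t\le T,
\end{cases}
\]
where the first case uses $o_t\le o_{t+1}$. Summing and using $0\le\Lambda_t\le3$,
\[
\frac14\sum_{t=0}^T\hat\gamma_to_t\le6+E',\qquad
E'=\sum_{t=s}^T(\hat\pi_t-\check\pi_t)(\Lambda_t)-\sum_{t<s}(\hat\pi_t-\check\pi_t)(\Lambda_t).
\]
With $A'=\sum_t\gamma_to_t\one\{\hat\gamma_t<\gamma_t/2\}$, it follows that
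\begin{equation}\label{eq:A}
A\le48+8E'+A'.
\end{equation}
Take $f_t=\pm\Lambda_t$ and $\theta=M/(64C_1)\ge1$ in \eqref{eq:super}. Then $C_1(\theta+\theta^2)/M\le\theta/32$, and Markov's inequality gives
\[
\PP[E'>A/32+1]\le\rme^{-M/(64C_1)}.
\]

To bound $A'$, note that $\hat\gamma_t<\gamma_t/2$ means $\sum_iU_i>0$, where $U_i=w_t^i-4\omega_t^i$. Given $\F_{t-1}$, these variables are i.i.d.\ with mean $-3$. They are at most $4V$, and their second moment is at most $4V+32\le36V$. As $\rme^x\le1+x+x^2$ for $x\le1$, the conditional mean of $\exp\{U_i/(24V)\}$ is at most $1-1/(16V)$. Hence $\PP[\hat\gamma_t<\gamma_t/2\mid\F_{t-1}]\le\rme^{-M/16}$. For $z=M\gamma_to_t/32\le M/32$, this implies
\[
\PE\big[\rme^{z\one\{\hat\gamma_t<\gamma_t/2\}}\mid\F_{t-1}\big]\le1+z\rme^{z-M/16}\le1+z\rme^{-2}\le\rme^{z/4}.
\]
Thus $\PE\exp\{M(A'-A/4)/32\}\le1$ and $\PP[A'>A/4+1]\le\rme^{-M/32}$. Outside the two exceptional events, \eqref{eq:A} reads $A\le57+A/2$. Therefore
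\[
\PP[A>114]\le2\rme^{-M/(64C_1)}.
\]

\emph{Step 4: conclusion.} Take $f_t=\pm\hat H_t$ and $\theta=M\epsilon/(228C_1)$ in \eqref{eq:super}. Then
\[
\PP[|E|\ge\epsilon,\ A\le114]\le2\exp\Big\{-\theta\epsilon+\frac{114C_1}{M}(\theta+\theta^2)\Big\}
=2\exp\Big\{\frac\epsilon2-\frac{M\epsilon^2}{456C_1}\Big\}.
\]
Adding the last two bounds completes the proof.
\end{proof}

\section{A lower bound for the variance of the marginal smoothing estimator}\label{sec:lower}

In this section the state space is finite, $\nu$ is the counting measure and $\chi$ is uniform. Any finite family of positive functions can then serve as likelihoods: multiply them by a small constant and add one observation symbol to carry the remaining probability. Define the posterior covariances
\[
\varsigma_t(x)=\Cov\big(h(X_s),\one\{X_t=x\}\mid y_{0:T}\big).
\]
We first bound the error of an arbitrary scheme in terms of where it places its particles.

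\begin{prop}\label{prop:lin}
Fix such a model satisfying A\ref{A1}--\ref{A2}, and a record. For any scheme satisfying (S1) and (S2),
\[
N\,\PE\big[\{\hat\phi_{s|T}(h)-\phi_{s|T}(h)\}^2\big]\ \ge\ \sum_{t=0}^T\sum_{x\in\X}\frac{\varsigma_t(x)^2}{\PP[\xi_t^1=x]}-O(N^{-1/2}).
\]
\end{prop}

\begin{proof}
Let $U_t^i(x)=\omega_t^i\one\{\xi_t^i=x\}/\tau_t(x)$ and $e_t(x)=N^{-1}\sum_iU_t^i(x)-1$. The probabilities $\tau_t(x)$ have a deterministic positive lower bound. Given $\F_{t-1}$, the $U_t^i(x)$ are therefore bounded i.i.d.\ variables with mean one, and the array $e=(e_t(x))$ satisfies $\PE|e|^4=O(N^{-2})$.

Since $\hat\phi_t\propto(1+e_t)\tau_t$, the measures $\hat\phi_t$ are the exact filters for the likelihoods $(1+e_t)g_t$, and $\hat\phi_{s|T}$ is the corresponding exact smoother. Writing $\pi$ for the posterior law of $X_{0:T}$,
\[
\hat\phi_{s|T}(h)=\frac{\sum_{x_{0:T}}\pi(x_{0:T})\,h(x_s)\prod_t\{1+e_t(x_t)\}}{\sum_{x_{0:T}}\pi(x_{0:T})\prod_t\{1+e_t(x_t)\}}.
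\]
This expression is smooth near $e=0$ and bounded by $\sup|h|$. The error thus equals $\sum_{t,x}\varsigma_t(x)e_t(x)+O(|e|^2)$, with a deterministic constant in the remainder. The terms indexed by different times are orthogonal, and $\sum_x\varsigma_t(x)=0$. Hence $N$ times the mean square error is
\[
\sum_{t,x}\varsigma_t(x)^2\,\PE[U_t^1(x)^2]+O(N^{-1/2}).
\]
Finally, $1=\{\PE U_t^1(x)\}^2\le\PE[U_t^1(x)^2]\,\PP[\xi_t^1=x]$ by the Cauchy--Schwarz inequality.
\end{proof}

In the example below, two explanations of the data remain in balance for a long time. Either the chain stays at $0$, or it visits a sequence of states, each of which is announced too late for the scheme to prepare for it.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\kappa\ge1$ and $\ell\ge0$, there exist a finite model satisfying A\ref{A1}--\ref{A2}, a horizon $T$ and an indicator function $h$ such that every scheme with look-ahead $\ell$ has
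\[
\max_{y_{0:T}}\Gamma_{T|T}[h]\ge cV.
\]
\end{thm}

\begin{proof}
Suppose first that $\kappa<6n$, so that $V\le\sqrt7\kappa$. Take two states, a switching probability $1/(\kappa+1)$, constant likelihoods, and for $h$ the indicator of one state. Then $|\varsigma_t(x)|=\varrho^{T-t}/4$, where $\varrho=(\kappa-1)/(\kappa+1)$. As $1/(1-\varrho^2)\ge\kappa/4$, Proposition~\ref{prop:lin} gives $\Gamma_{T|T}[h]\ge c\kappa$ for large $T$.

\emph{The model.} Now let $\kappa\ge6n$, and put $p=\lfloor\kappa/(6n)\rfloor$ and $d=2p+1$. The state space consists of a state $0$ and two classes $\X_0$ and $\X_1$ of $p$ states each. At each step the chain stays in place with probability $2^{-1/n}$, and is otherwise redrawn uniformly from the $d$ states. The ratio between the largest and smallest transition probabilities is
\[
1+\frac d{2^{1/n}-1}\le1+\frac{dn}{\log2}\le2dn\le\kappa.
\]
The off-diagonal entries of $Q^{3n}$ equal $7/(8d)$, and its diagonal entries are $G=1+d/7$ times larger.

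Let $T=3nm$, with $m$ to be chosen, and let $h=\one\{x\ne0\}$. A record is specified by states $J_0,\dots,J_m$ with $J_k\in\X_{k\bmod2}$. At time $3nk$, the likelihood is $1$ at the state $0$, is $G$ at $J_k$, and vanishes elsewhere; for $k=0$ and $k=m$ we use $\sqrt G$ in place of $G$. At all other times the likelihood is constant. The zeros will be removed below.

\emph{The posterior.} Let $Z_k=h(X_{3nk})$. Because $J_{k-1}\ne J_k$, the posterior probability of $z_{0:m}$ is proportional to
\[
\prod_{k=1}^mG^{\one\{z_{k-1}=z_k=0\}+(z_{k-1}+z_k)/2}.
\]
Each factor is $G$ if $z_{k-1}=z_k$ and $\sqrt G$ otherwise. Thus $Z$ is a stationary symmetric two-state Markov chain, with one-step correlation $\varrho=(\sqrt G-1)/(\sqrt G+1)$.

Let $1\le k\le m$ and $t=3n(k-1)+i$ with $n<i\le2n$. Put $\theta_1=2^{-i/n}$ and $\theta_2=2^{-(3n-i)/n}$, which both lie in $[1/4,1/2]$. Condition on $X_{3n(k-1)}$, which differs from $J_k$, and on $X_{3nk}$. The probability that $X_t=J_k$ is then
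\[
\frac87(1-\theta_1)\Big(\theta_2+\frac{1-\theta_2}d\Big)\ \text{ if }Z_k=1,\qquad
\text{at most }\ \frac87(1-\theta_1)\frac{1-\theta_2}d\ \text{ if }Z_k=0.
\]
The difference is at least $1/7$, so $Z_k$ and $\one\{X_t=J_k\}$ have posterior covariance at least $1/28$. By the Markov property, $\varsigma_t(J_k)\ge\varrho^{m-k}/28$.

Since $1/(1-\varrho^2)\ge\sqrt G/4$, we can fix $m$ so that $\sum_{k=1}^m\varrho^{2(m-k)}\ge\sqrt G/8$. We then replace the zeros of the likelihoods by a small positive number. There are finitely many records, so by continuity we can keep $\varsigma_t(J_k)\ge\varrho^{m-k}/29$ for all of them and all the times $t$ above.

\emph{Averaging over records.} For these times, $t+\ell<3nk$. By (S3), the law of $\xi_t^1$ does not depend on $J_k$. The average of $1/\PP[\xi_t^1=J_k]$ over the $p$ values of $J_k$ is therefore at least $p$. Averaging Proposition~\ref{prop:lin} over all $(J_0,\dots,J_m)$ and letting $N\to\infty$, we obtain
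\[
\max_{y_{0:T}}\Gamma_{T|T}[h]\ \ge\ \frac{np}{29^2}\cdot\frac{\sqrt G}8\ \ge\ c\,np^{3/2}.
\]
As $p\ge\kappa/(12n)$, the right-hand side is at least a constant multiple of $V$.
\end{proof}

Together with Section~\ref{sec:upper}, this identifies the best variance bound that a choice of the forward filter can give.

\begin{cor}\label{cor:minimax}
Let the supremum range over all models and records satisfying A\ref{A1}--\ref{A2}, all $s\le T$ and all $h$ with $\osc(h)\le1$. Let the infimum range over all schemes with look-ahead $\ell$. Then
\[
cV\le\inf\,\sup\,\Gamma_{s|T}[h]\le96V.
\]
The same holds if the infimum is restricted to auxiliary particle filters with look-ahead $\ell$ whose adjustment weights and proposals do not depend on the particle system.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use \eqref{eq:apf} with the random-lag function $\psi_t$ of \eqref{eq:scheme}, in which $\tau_t$ is replaced by $\phi_t$. As in \eqref{eq:w}, $\rmd\pi_t/\rmd(\psi_t\phi_t)\le4V\sqrt{r_t/\kappa}$. Insert this in \eqref{eq:clt} and apply \eqref{eq:clock}.
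\end{proof}

The exponent in Theorem~\ref{thm:upper} is of optimal order as well. Indeed, a tail bound $B\exp(-N\epsilon^2/V')$ with $B\ge1$ integrates to $\Gamma_{s|T}[h]\le(1+\log B)V'$. If such a bound holds for all models and records, then $V'\ge cV/(1+\log B)$.

\section{The variance of the fixed-lag scheme}\label{sec:fixed}

For the fixed-lag scheme, \eqref{eq:clt} holds with $\psi_t\phi_t=\phi_{t|t+\ell}$. We begin with a record that repeatedly discredits one state for a short while and then restores it. The scheme sees the bad news $\ell$ steps early and discards the particles it will need.

\begin{prop}\label{prop:fixedlower}
For all $\kappa\ge1$ and $\ell\ge0$, there exist a finite model and a record satisfying A\ref{A1}--\ref{A2}, and an indicator function $h$, for which the fixed-lag scheme has $\Gamma_{T|T}[h]\ge c\kappa\min(\kappa^{1/2},D^{3/4})$.
\end{prop}

\begin{proof}
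Theorem~\ref{thm:lower} gives the lower bound $c\kappa$. We may therefore assume that $n\le\kappa$ and that
\[
a=\min\{\kappa,(\kappa/n)^{3/2}\}
\]
exceeds a large absolute constant. It suffices to prove the bound $c\kappa\sqrt a$. Put $a_0=an/\kappa\in[1,a]$ and $k=\lfloor\kappa/a\rfloor\ge1$.

\emph{The model.} Let $\X=\{0,1,2\}$, with $\chi$ uniform and $h=\one\{x\ne0\}$. Let $Q(x,x')$ be proportional to $1$ if $x'=x$ and to $1/\kappa$ otherwise. The horizon is $T=m(\ell+k)$, and the times $0,\dots,T-1$ are divided into $m$ cycles of length $\ell+k$. In each cycle, one of the states $1,2$ is called \emph{low} and the other \emph{high}. The roles are exchanged from one cycle to the next. Listing the states in the order ($0$, low, high), set
\[
v_t=(a_0^{-1/2},a_0^{-1},1)\ \text{ at the first $\ell$ times of a cycle},\qquad
v_t=f=(a^{-1/2},a^{-1},1)\ \text{ at the last $k$},
\]
and $v_{-1}=v_T\equiv1$. Let
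\[
\zeta=(\ell a_0+ka)/\kappa\le an^2/\kappa^2+1\le2,
\]
and let $\lambda\in[1,3]$ be the positive root of $\lambda^2=\zeta\lambda+1$. The likelihood is $g_t=v_t/v_{t-1}$, further divided by $\lambda$ at the states $1$ and $2$ when $t$ is a positive multiple of $\ell+k$.

The factors $v_t$ telescope along a path. Define the \emph{weight} of $x_{0:u}$ as the product of its factors $1/\lambda$ and of one factor
\[
\frac{v_t(x_t)}{\kappa\,v_t(x_{t+1})}\qquad\text{for each jump }x_t\ne x_{t+1}.
\]
Given $y_{0:u}$, the probability of $x_{0:u}$ is proportional to its weight times $v_u(x_u)$.

Call a jump from high to low \emph{regular}. Summed over the times of one cycle, its factor equals $\zeta$. For each other type of jump, the sum is at most
\[
(\ell\sqrt{a_0}+k\sqrt a)/\kappa\le\sqrt a\,(n/\kappa)^{3/2}+a^{-1/2}\le2a^{-1/2}.
\]
From a given state, the paths through all or part of a cycle thus have total weight at most $\exp(\zeta+4a^{-1/2})\le\rme^6$. Those with an irregular jump have total weight at most $4\rme^6a^{-1/2}$.

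\emph{The posterior given the whole record.} Index the rows by the labels of a cycle and the columns by those of the next. The weight matrix of a cycle is then $M_0+M_1$, where
\[
M_0=\begin{pmatrix}1&0&0\\0&0&1/\lambda\\0&1/\lambda&\zeta/\lambda\end{pmatrix}
\]
counts the paths without irregular jumps, and $\|M_1\|\le Ca^{-1/2}$ in spectral norm. The matrix $M_0$ is symmetric and nonnegative, has norm one, and fixes the vector $(1,1,\lambda)$. Hence, for all $j\ge0$, the row and column sums of $M_0^j$ are at least $1/\lambda$.

Choose $m=\lfloor c_0\sqrt a\rfloor\ge1$, where the absolute constant $c_0$ is so small that $3\{(1+Ca^{-1/2})^m-1\}\le1/72$. Over any number $j\le m$ of cycles, the paths with an irregular jump then have total weight at most $1/72$, and all paths together have weight at most $4$.

Fix $t<T$, and let $x$ be the low state of its cycle. A path without irregular jumps that starts this cycle at $x$ stays there throughout the cycle and never reaches $0$. Such paths have total weight at least $\lambda^{-2}\ge1/9$. The constant path at $0$ has weight $1$, and any path with $x_t=x$ and $x_T=0$ has an irregular jump. Writing $\pi$ for the posterior law of the path,
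\begin{equation}\label{eq:cov}
\begin{aligned}
\varsigma_t(x)&=\pi(X_t=x,X_T\ne0)\,\pi(X_T=0)-\pi(X_t=x,X_T=0)\,\pi(X_T\ne0)\\
&\ge\frac{1/9-4/72}{16}=\frac1{288}.
\end{aligned}
\end{equation}

\emph{The fixed-lag posterior.} Let $t$ be one of the first $k$ times of a cycle. Then $u=t+\ell$ lies in the same cycle and $v_u=f$. At every time $t'$ of the cycle, $f\le v_{t'}\le(\kappa/n)f$. Consequently, for every state $z$,
\[
f(z)+\sum_{z'\ne z}\frac{v_{t'}(z)}{\kappa\,v_{t'}(z')}f(z')\le f(z)+\frac{2v_{t'}(z)}\kappa\le\Big(1+\frac2n\Big)f(z).
\]
We iterate this $\ell$ times. The continuations from the low state $x$ at time $t$ to time $u$, counted with the terminal factor $v_u$, contribute at most $\rme^2f(x)=\rme^2/a$. The paths up to time $t$ have total weight at most $4\rme^6$. On the other hand, the paths that start the cycle at the high state and stay there contribute at least $1/\lambda$. Hence $\phi_{t|t+\ell}(x)\le C/a$.

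By \eqref{eq:cov}, the term of index $t$ in \eqref{eq:clt} is at least $\varsigma_t(x)^2/\phi_{t|t+\ell}(x)\ge ca$. There are $mk$ such times, and $mka\ge c\kappa\sqrt a$.
\end{proof}

This example is the worst possible, up to a constant. The proof applies Proposition~\ref{prop:forget} both to single steps and to blocks of $n$ steps.

\begin{thm}\label{thm:fixed}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$ and $\ell\ge0$, the fixed-lag scheme satisfies
\[
c\,\kappa\min(\kappa^{1/2},D^{3/4})\le\sup\Gamma_{s|T}[h]\le C\,\kappa\min(\kappa^{1/2},D^{3/4}),
\]
where the supremum is as in Corollary~\ref{cor:minimax}.
\end{thm}

\begin{proof}
Only the upper bound remains. Write $o_t=\osc(H_t)\le1$ and $W_t=\pi_t(\rmd\pi_t/\rmd\phi_{t|t+\ell})$. By \eqref{eq:clt}, $\Gamma_{s|T}[h]\le\sum_{t\ge0}o_tW_t$.

\emph{Three bounds on $W_t$.} For $t\le v\le t+\ell$, the measures $\pi_t$ and $\phi_{t|t+\ell}$ are the images of $\pi_v$ and $\phi_{v|t+\ell}$ under the same product of backward kernels. A Markov kernel does not increase the $\chi^2$ divergence, so $W_t\le\pi_v(\rmd\pi_v/\rmd\phi_{v|t+\ell})$. The choice $v=t+\ell$ gives
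\begin{equation}\label{eq:W1}
W_t\le\kappa r_{t+\ell}\le\kappa.
\end{equation}
Let $I_j=\{jn,\dots,jn+\ell\}$. Choosing $v=jn+\ell$ for all $t\in I_j$ and applying Proposition~\ref{prop:lags} at time $v$ gives
\begin{equation}\label{eq:W2}
S_j=\sum_{t\in I_j}W_t\le4(\kappa+n).
\end{equation}

For the third bound, consider the $n$-step kernel
\[
K_t^{(n)}(x_t,x_{t+n})=\int\prod_{u=t}^{t+\ell}K(x_u,x_{u+1})\prod_{u=t+1}^{t+\ell}g_u(x_u)\,\nu(\rmd x_u).
\]
Apply Lemma~\ref{lem:compose} $\ell$ times, absorbing at each step the right-hand factor into the next integrating measure. We obtain $K_t^{(n)}(x,x')=e_1(x)k(x,x')e_2(x')$, where $e_1$ and $e_2$ are positive and bounded, and
\[
1\le k\le\{1-(1-1/\kappa)^n\}^{-1}\le(1-\rme^{-n/\kappa})^{-1}\le D.
\]
The posterior law of $(X_t,X_{t+n})$ is thus $R_t\,\mu(\rmd x)k(x,x')b(\rmd x')$, with probability measures $\mu\propto e_1\phi_t$ and $b\propto e_2b_{t+n}$ and a constant $R_t\le1$. In particular, $\pi_t\le DR_t\,\mu$. Since $Q$ is Markov, $L_{t,t+\ell}$ is proportional to $\int K_t^{(n)}(\cdot,x')\nu(\rmd x')$, whence $\phi_{t|t+\ell}\ge\mu/D$. Therefore
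\begin{equation}\label{eq:W3}
W_t\le D^2R_t.
\end{equation}
The conditional kernels of this pair are the $n$-fold products of the kernels in \eqref{eq:H}. If $s\notin[t,t+n]$, Proposition~\ref{prop:forget} therefore gives
\begin{equation}\label{eq:block}
|\Phi_{t+n}-\Phi_t|\ge\tfrac14o_t\sqrt{R_t/D}.
\end{equation}

\emph{Summation.} If $n>\kappa$, then $W_t\le4$ by \eqref{eq:W3} and $\sum_to_t\le24\kappa$ by \eqref{eq:clock}, which suffices. Assume that $n\le\kappa$, so that $S_j\le8\kappa$. Let $\bar o_j$ be the maximum of $o_t$ over $\bar I_j=\{jn,\dots,(j+2)n\}$. Let $\Delta_j$ be the sum of the total variations of $\Phi_t$ and $o_t$ over $\bar I_j$. Both sequences are unimodal, so $\sum_j\Delta_j\le2(6+2)=16$. We bound $\sum_j\bar o_jS_j$.

At most three indices $j$ have $s\in\bar I_j$, and they contribute at most $24\kappa$. The indices with $\Delta_j\ge\bar o_j/2$ contribute at most $16\kappa\sum_j\Delta_j\le256\kappa$. For any other $j$, we have $o_t\ge\bar o_j/2>0$ throughout $\bar I_j$. Combining \eqref{eq:W1} with \eqref{eq:clock}, and \eqref{eq:W3} with \eqref{eq:block}, we find
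\[
\sum_{t\in I_j}\sqrt{W_t}\le\frac{8\kappa\Delta_j}{\bar o_j},\qquad
\max_{t\in I_j}\sqrt{W_t}\le\min\Big(\sqrt\kappa,\ \frac{8D^{3/2}\Delta_j}{\bar o_j}\Big).
\]
The product of these bounds gives both $\bar o_jS_j\le8\kappa^{3/2}\Delta_j$ and $S_j\le64\kappa D^{3/2}(\Delta_j/\bar o_j)^2$. Taking the geometric mean of the latter and $S_j\le8\kappa$ gives $\bar o_jS_j\le23\kappa D^{3/4}\Delta_j$. Summing over $j$ concludes the proof.
\end{proof}

\appendix
\section{Technical results}

\begin{lem}\label{lem:snis}
Let $\pi$ be a probability measure. Let $(\xi^i,w^i)$, $1\le i\le N$, be i.i.d., with $0<w^i\le\bar w$ and $\PE[w^1f(\xi^1)]=\pi(f)$ for all test functions $f$. Let $\hat\pi=\sum_iw^i\delta_{\xi^i}/\sum_iw^i$. There is an absolute constant $C$ such that, whenever $\osc(f)\le\delta$,
\[
\log\PE\exp\{\hat\pi(f)-\pi(f)\}\le C\,\frac{\bar w}N(\delta+\delta^2).
\]
\end{lem}

\begin{proof}
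We may assume that $\delta>0$ and $\pi(f)=0$, so that $|f|\le\delta$. Let $Z=\hat\pi(f)$ and $0<z\le\delta$. The event $Z\ge z$ means $\sum_iU_i\ge0$, where $U_i=w^i\{f(\xi^i)-z\}$. We have $\PE U_i=-z$, $U_i\le\delta\bar w$ and $\PE U_i^2\le4\delta^2\bar w$. For $\theta=z/(8\delta^2\bar w)$, the bound $\rme^x\le1+x+x^2$, valid for $x\le1$, gives $\PE\rme^{\theta U_i}\le1-z^2/(16\delta^2\bar w)$. By symmetry, and because $|Z|\le\delta$,
\[
\PP[|Z|\ge z]\le2\rme^{-z^2/\sigma^2}\quad\text{for all }z>0,\qquad\sigma^2=16\delta^2\bar w/N.
\]
Such a tail bound implies $\PE Z^2\le2\sigma^2$ and $\log\PE\rme^{Z-\PE Z}\le C\sigma^2$; see \citet[Proposition 2.5.2 and Lemma 2.6.8]{Ver18}. Finally, let $S=N^{-1}\sum_iw^i$. Since $\PE[ZS]=0$,
\[
|\PE Z|=|\PE[Z(1-S)]|\le(2\sigma^2\bar w/N)^{1/2}\le6\delta\bar w/N.\qedhere
\]
\end{proof}

The last lemma says that strong mixing improves under composition, whatever the intermediate measure. The contraction theorem of \citet{Bir57} gives a statement of this kind, but for $n$ factors it leads to a ratio of order $D^2$, whereas Theorem~\ref{thm:fixed} requires $D$.

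\begin{lem}\label{lem:compose}
Let $1\le K_1\le\kappa_1$ and $1\le K_2\le\kappa_2$ be measurable functions on $\X^2$, and let $\rho$ be a probability measure. There are measurable functions $e_1$ and $e_2$, bounded away from zero and infinity, such that
\[
1\le\frac{\int K_1(x,z)K_2(z,x')\,\rho(\rmd z)}{e_1(x)e_2(x')}\le\kappa_3,\qquad\text{where}\quad
1-\frac1{\kappa_3}=\Big(1-\frac1{\kappa_1}\Big)\Big(1-\frac1{\kappa_2}\Big).
\]
\end{lem}

\begin{proof}
If $\kappa_1=1$ or $\kappa_2=1$, the integral depends on one variable only and there is nothing to prove. Otherwise, write $K_i=1+(\kappa_i-1)k_i$ with $0\le k_i\le1$. Put $a=\rho(k_1(x,\cdot))$ and $b=\rho(k_2(\cdot,x'))$. Let $S=\kappa_1+\kappa_2-2$ and $\alpha=(\kappa_1-1)/S$, so that $\kappa_3=\kappa_1\kappa_2/(1+S)$. We take
\[
e_1=(1+Sa)^\alpha,\qquad e_2=(1+Sb)^{1-\alpha}.
\]
The integral is at least $\alpha(1+Sa)+(1-\alpha)(1+Sb)\ge e_1e_2$. It is at most
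\[
1+(\kappa_1-1)a+(\kappa_2-1)b+(\kappa_1-1)(\kappa_2-1)\min(a,b).
\]
This function is affine on each of the triangles $\{a\le b\}$ and $\{a\ge b\}$ of $[0,1]^2$, while $\kappa_3e_1e_2$ is concave in $(a,b)$. It is therefore enough to compare them at the four corners. At $(0,0)$ the inequality is $1\le\kappa_3$, and at $(1,1)$ it is an equality. At $(0,1)$ it reads $(1+S)^\alpha\le\kappa_1=1+\alpha S$, which is Bernoulli's inequality. The corner $(1,0)$ is symmetric.
\end{proof}

\end{document}
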